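\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}(\beta,L)}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\gp}{\operatorname{gp}}
\newcommand{\fgd}{\hat f_{\mathrm{GD}}}

\title{Interpolation need not damage robustness to\\ efficient adversarial attacks in regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

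\begin{document}
\maketitle

\begin{abstract}
Estimators that interpolate noisy data can be minimax optimal under squared error. Peng and Yang (2026) showed that none of them is robust: when the future input may be perturbed, their risk can diverge as the sample grows. That lower bound lets the attacker search without limit. We show that the damage need not be exploitable in polynomial time. Under the learning with errors assumption, a two-layer Fourier feature network, whose output layer is trained by gradient descent to zero error, attains the optimal adversarial rate of unconstrained estimators against every efficient attacker who sees all its weights. Nothing is planted in the data or in the initialization. The result follows from a general theorem on networks of any depth trained on top of a random Fourier layer. We also prove converses. In fixed dimension, efficient attacks do realize the damage against interpolators with polynomial Lipschitz constant and against ReLU networks of bounded depth. An efficient interpolator that escapes the damage exists if and only if one-way functions exist.
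\end{abstract}
\textbf{KEY WORDS: Adversarial robustness, interpolation, minimax risk, random Fourier features, learning with errors.}

\section{Introduction}\label{sec:intro}

An estimator can fit noisy training data exactly and still predict well. This has been proved for linear models \citep{Bartlett2020}, and in nonparametric regression exact interpolators attain the minimax rate under squared error \citep{Belkin2019,Chhor2024}. \citet{Haas2023} showed that wide neural networks also overfit benignly, once a small high-frequency oscillation is added to the activation function.

The picture changes when the future input may be perturbed \citep{Szegedy2014}. \citet{Belkin2018} proved that under label noise the errors of an interpolating classifier become dense, and \citet{Sanyal2021} and \citet{Paleka2023} bounded the resulting adversarial risk. For regression in dimension $d$, \citet{Peng2026} determined the minimax adversarial risk over all interpolators. It stops converging when the attack radius $r$ reaches $n^{-1/d}$, and for larger radii it grows like $\log(nr^d)$. They call this the \emph{curse of sample size}. They conclude that no change of architecture, including that of \citet{Haas2023}, can make an interpolating network robust.

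These results prove that harmful perturbations exist. An attacker has to find one. \citet[Section~5]{Belkin2018} noted that in practice adversarial examples are both hard to avoid and easy to find, and conjectured that this may be a general property of interpolating methods. There is reason to expect so. Narrow spikes defeat a blind search, but an attacker who holds the model can read it. Kernel and nearest neighbor rules list their training inputs, and defenses that merely obscure gradients have been broken repeatedly \citep{Athalye2018}.

Thus the question asked by \citet{Peng2026}, whether an interpolating method can be provably robust, has remained open for the attacks that can actually be carried out. Must interpolation damage robustness against a polynomial-time attacker with full access to the model?

\subsection{Contributions}

We answer this question in the negative, in the regression model of \citet{Peng2026} and under the learning with errors (LWE) assumption of \citet{Regev2009}. Against efficient white-box attacks, the minimax risk of exact interpolators over a $\beta$-H\"older class is
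\[
r^{2(1\wedge\beta)}+n^{-\frac{2\beta}{2\beta+d}}
\]
for all $\beta>0$ and $0\le r\le1$. This is the optimal rate without any interpolation constraint, so the curse of sample size disappears. The rate is attained by a familiar method: unpenalized gradient descent on Fourier features, some of low frequency and some of random high frequency. The same network has diverging risk against an unrestricted attacker as soon as $nr^d\gg\log n$. Its adversarial examples lie near almost every input, but they cannot be found, which refutes the computational half of the conjecture above.

The mechanism extends beyond linear training. Let a Lipschitz network of any depth be trained, by any efficient algorithm, on top of a sufficiently wide random Fourier layer. We prove that it is close to its own average over that layer at every input that can be found efficiently. The theorem also covers discrete inputs with an arbitrary distribution of sufficient entropy.

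Finally, we determine what such an escape requires. In fixed dimension it is impossible for interpolators with polynomial Lipschitz constant and for ReLU networks of bounded depth. It is possible for some efficient interpolator if and only if one-way functions exist, so a cryptographic assumption cannot be avoided.

\subsection{Other related work}

\emph{Robustness of particular interpolators.} \citet{Hao2024} and \citet{Hou2026} prove that the adversarial risk of ridgeless linear and neural tangent kernel regression can diverge. \citet{Bubeck2023} bound the Lipschitz constant of interpolators from below in terms of model size. None of these works restricts the attacker's computation. The fact that many weak features act as a ridge penalty, which our network uses, is known; see \citet{Kobak2020} and the spiky-smooth kernels of \citet{Haas2023}.

\emph{Computationally bounded attackers.} \citet{Garg2020} separate bounded from unbounded attackers on tasks whose inputs carry digital signatures. They show that any such separation implies average-case hardness of NP, and ask whether hardness can help in natural problems. \citet{Goldwasser2022} show that a malicious trainer can plant adversarial examples that others cannot find or detect, in one construction by tampering with random Fourier features. \citet{Bogdanov2026} obtain related backdoors from collisions in a random first layer. \citet{Bubeck2019} restrict the learner instead of the attacker. In our setting the task is classical, the training is honest, and the hidden adversarial examples are the ones forced by interpolation.

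\emph{Lattice problems and periodic features.} The link between LWE and periodic functions of Gaussian projections is due to \citet{Bruna2021}; see also \citet{Song2021} and \citet{Gupte2022}. In the hardness results for learning periodic neurons, a weight vector is secret and the inputs are public. Here the roles are exchanged. Our reduction uses three known ideas: LWE with weak secrets \citep{Goldwasser2010}, rounding in place of noise \citep{Banerjee2012,Alwen2013}, and the exchange of dimension for digits \citep{Brakerski2013}. For $d=1$ the attacker faces a version of the hidden number problem of \citet{Boneh1996}.

\subsection{Outline}

Section~\ref{sec:setup} describes the model and defines efficient attacks. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Appendix.

\section{Problem setup}\label{sec:setup}

\subsection{Basic settings}

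We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with $X\in\X\subseteq[-1,1]^D$ and
\begin{equation}\label{eq:model}
Y=f^*(U)+\xi .
\end{equation}
Here $U\in[0,1]^d$ consists of the first $d$ coordinates of $X$, and $\xi\sim N(0,\sigma^2)$ is independent of $X$. The function $f^*$ lies in the usual H\"older ball $\HH$ on $[0,1]^d$; in particular $|f^*|\le L$. The numbers $d,\beta,L,\sigma>0$ are fixed.

\begin{assumption}\label{ass:density}
The density of $U$ lies between two positive constants $\underline\mu$ and $\bar\mu$ on $[0,1]^d$.
\end{assumption}

We consider two designs. The first is the setting of \citet{Peng2026}. The second adds irrelevant features of small total size.
\begin{description}
\item[Design I.] $D=d$, $X=U$ and $\X=[0,1]^d$.
\item[Design II.] $X=(U,V)$ and $\X=[0,1]^d\times[-1,1]^{D-d}$, where $D\le n^{O(1)}$. The vector $V$ is independent of $U$ and uniform on the sphere of radius $\varsigma\in[1/n,1]$.
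\end{description}

A sequence is \emph{negligible} if it is $O(n^{-a})$ for every $a$. An event has \emph{overwhelming probability} if its complement has negligible probability. The exponent in each bound $n^{O(1)}$ is arbitrary but fixed. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ compare quantities for large $n$, up to constants depending on $d,\beta,L,\sigma,\underline\mu,\bar\mu$. We write $B_p(x,r)$ for the closed $\ell_p$-ball, $\|\cdot\|$ for the Euclidean or operator norm, and $\bY=(Y_1,\dots,Y_n)^\top$.

\subsection{Adversarial risks}

Fix $1\le p\le\infty$ and $0\le r=r_n\le1$, and let $X$ be a new input. The risk against an unrestricted attacker is
\[
R_r(\hat f,f^*)\triangleq\E\sup_{x'\in\X\cap B_p(X,r)}\big[\hat f(x')-f^*(U)\big]^2 .
\]

We call a procedure \emph{efficient} if it is a Boolean circuit with $n^{O(1)}$ gates. The circuit may be drawn from any distribution, so arbitrary random numbers can be built into it to polynomially many digits. Every randomized polynomial-time algorithm is efficient.

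\begin{definition}\label{def:attack}
A \emph{release} of $\hat f$ is a pair $(\sS,\sV)$, independent of the new input, where $\sV$ is a string of $n^{O(1)}$ bits. We require that an efficient procedure, chosen as a function of $\sS$, can use $\sV$ to evaluate $\hat f$ within $1/n$ at dyadic points.

An \emph{attack of size $T$} chooses a circuit with at most $T$ gates as an arbitrary randomized function of $(X,\sS)$, and applies it to $\sV$. The circuit either passes or outputs a dyadic point of $\X$. Let $X'$ be that point if it lies in $B_p(X,r)$, and let $X'=X$ in all other cases. Define
\[
R_{r,T}(\hat f,f^*)\triangleq\sup_{\text{attacks of size }T}\E\big[\hat f(X')-f^*(U)\big]^2 .
\]
\end{definition}

One may think of $\sV$ as the list of weights, and of $\sS$ as leaked information on which the attacker can compute without limit. The attack may depend on $f^*$ and on the design. Clearly $R_0\le R_{r,T}\le R_r$.

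\begin{assumption}[LWE in dimension $k=k_n\le n$]\label{ass:lwe}
For every sequence of primes $q$ with $n^2\le q\le n^{O(1)}$, there are distributions $\chi$ on $\{-n,\dots,n\}$ with the following property. Let $M\le n^{O(1)}$. Let $B\in\Z_q^{M\times k}$, $\zeta\in\Z_q^k$ and $y^*\in\Z_q^M$ be uniform and $e\sim\chi^M$, all independent. Then every efficient test distinguishes $(B,B\zeta+e)$ from $(B,y^*)$ with negligible advantage.
\end{assumption}

For $k=\lceil n^{\epsilon}\rceil$, with any fixed $0<\epsilon\le 1$, this is the standard LWE assumption with polynomial modulus \citep{Regev2009}. The usual subexponential form of LWE allows $k$ to be a power of $\log n$.

\subsection{Interpolating estimator}

Let $\mathcal I(\delta)$ be the class of possibly randomized estimators with $\max_i|\hat f(X_i)-Y_i|\le\delta$. With an empty maximum equal to zero, put
\[
\varepsilon_n^2\triangleq r^{2(1\wedge\beta)}+n^{-\frac{2\beta}{2\beta+d}},\qquad
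\Delta_n(r,\delta)\triangleq\int_{[0,1]^d}\E\max_{i:\|U_i-u\|_p\le r}(|\xi_i|-\delta)_+^2\,du .
\]
In Design I, the minimax value of $R_r$ over all estimators has order $\varepsilon_n^2$ \citep{Peng2025}. \citet{Peng2026} proved that
\begin{equation}\label{eq:PY}
\inf_{\hat f\in\mathcal I(\delta)}\sup_{f^*\in\HH}R_r(\hat f,f^*)\asymp\varepsilon_n^2+\Delta_n(r,\delta).
\end{equation}
For exact interpolation, $\Delta_n(r,0)\asymp nr^d$ when $nr^d\to0$, and $\Delta_n(r,0)\asymp\log(nr^d)$ when $nr^d\gg\log n$. We ask:
\begin{description}
\item[Q1.] What becomes of \eqref{eq:PY} when $R_r$ is replaced by $R_{r,T}$ with $T$ polynomial in $n$?
\item[Q2.] Against which interpolators can an efficient attack realize the term $\Delta_n$?
\end{description}

\section{Main results}\label{sec:main}

\subsection{Minimax rates}\label{sec:rates}

The term $\varepsilon_n^2$ is forced by attacks that never look at the model.

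\begin{theorem}[Lower bound]\label{thm:lower}
Suppose Assumption~\ref{ass:density} holds, in Design I or II. There is $T=n^{O(1)}$ such that every estimator satisfies $\sup_{f^*\in\HH}R_{r,T}(\hat f,f^*)\gtrsim\varepsilon_n^2$.
\end{theorem}

We now describe an interpolating network that matches this bound.

\begin{description}
\item[Step 1: Random Fourier layer.] Choose a frequency scale $\Lambda\ge1$ with $\log\Lambda\le n^{O(1)}$, a width $m\le n^{O(1)}$, and a power of two $P$ with $2\vee\sqrt m\le P\le n^{O(1)}$. Put $\ell=\lceil\log_2\Lambda+\log^2n\rceil$, and let $[x]$ round each coordinate of $x$ down to a multiple of $2^{-\ell}$.

For $j\le m$, independently draw $w_j$ from $N(0,\Lambda^2I_D)$, clip its coordinates at $\pm n\Lambda$, and apply $[\cdot]$. Draw $b_j$ uniformly from $2^{-\ell}\Z\cap[0,1)$. Write $W=(w_j)$ and $b=(b_j)$. The \emph{code} $c(x)\in\Z_P^m$ and the features $\phi(c)\in\R^{2m}$ are
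\begin{equation}\label{eq:code}
\begin{split}
c_j(x)&\triangleq\big\lfloor P(w_j^\top[x]+b_j)\big\rfloor\bmod P,\\
\phi(c)&\triangleq m^{-1/2}\big(\cos(2\pi c_j/P),\ \sin(2\pi c_j/P)\big)_{j\le m}.
\end{split}
\end{equation}
These are the random features of \citet{Rahimi2007} for a Gaussian kernel with bandwidth of order $1/\Lambda$, with phases kept to $O(\log n)$ bits.

\item[Step 2: Low frequencies.] Put $h=r\vee n^{-1/(2\beta+d)}$, and let $J$ be the largest power of two not exceeding $1/h$. Let $\alpha$ be the least integer above $\beta\vee(d/2)$, and put $\lambda=nJ^{-2\alpha}$. Let $\mathcal P_J$ be the space of real functions $g(u)=\sum_{\nu\in\Z^d,\|\nu\|_\infty\le J}g_\nu e^{\mathrm{i}\pi\nu^\top u}$, with norm $\|g\|_\alpha^2=\sum_\nu(1+\|\nu\|^2)^\alpha|g_\nu|^2$. Let $\psi$ list its sines and cosines, scaled to be orthonormal in this norm. Let $\bar u$ be the first $d$ coordinates of $x$, rounded down to $\ell_0=\lceil(\log_2n)/(1\wedge\beta)\rceil$ binary digits. The network is
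\begin{equation}\label{eq:net}
f_{\theta,v}(x)=\theta^\top\psi(\bar u)+\sqrt\lambda\,v^\top\phi(c(x)).
\end{equation}

\item[Step 3: Training.] Run gradient descent on $\sum_i[Y_i-f_{\theta,v}(X_i)]^2$ from $(\theta,v)=0$, with a small fixed step, no penalty and no early stopping. Let $\fgd$ be the limit.
\end{description}

One exceptional event needs a convention. Let $G_{ii'}=\phi(c(X_i))^\top\phi(c(X_{i'}))$. Say that $G$ \emph{passes} if $\|G-I\|$, computed within $0.1$ by a fixed polynomial-time algorithm, is at most $0.4$. Call the sample \emph{regular} if $G$ passes and $\|\bY\|\le n$. We show that this has overwhelming probability. On a regular sample the Gram matrix of \eqref{eq:net} has polynomial condition number, so gradient descent gains each digit of accuracy in polynomially many steps. On an irregular sample we set $\fgd(X_i)=Y_i$ and $\fgd=0$ elsewhere.

We give the attacker everything that the training algorithm saw, together with the first layer:
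\begin{equation}\label{eq:release}
\sS=(\bar U_i,Y_i)_{i\le n},\qquad \sV=(W,b,\bC),\qquad \bC\triangleq(c(X_1),\dots,c(X_n)).
\end{equation}
From these the attacker can recompute the trained weights to polynomially many digits. The condition on the frequency scale is
\begin{equation}\label{eq:scale}
\begin{array}{ll}
\log\Lambda\ge k\log^4n&\text{in Design I},\\[2pt]
\Lambda\varsigma\ge\sqrt k\log^2n\ \text{ and }\ D-d\ge k\log^2n\quad&\text{in Design II}.
\end{array}
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumptions~\ref{ass:density} and \ref{ass:lwe} and condition \eqref{eq:scale} hold, and $m\ge nD\ell$. Then $\fgd\in\mathcal I(0)$, and with the release \eqref{eq:release}, for every $T=n^{O(1)}$,
\[
\sup_{f^*\in\HH}R_{r,T}(\fgd,f^*)\lesssim r^{2(1\wedge\beta)}+n^{-\frac{2\beta}{2\beta+d}}+\frac{nD\ell}{m}.
\]
\end{theorem}

The network does not depend on $T$, and a width of $n^2D\ell$ makes the last term of lower order. Theorems~\ref{thm:lower} and \ref{thm:upper} therefore answer Q1. For every $\delta\ge0$ and every sufficiently large polynomial $T$,
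\begin{equation}\label{eq:minimax}
\inf_{\hat f\in\mathcal I(\delta)}\sup_{f^*\in\HH}R_{r,T}(\hat f,f^*)\asymp r^{2(1\wedge\beta)}+n^{-\frac{2\beta}{2\beta+d}},
\end{equation}
where the infimum is over estimators with a release. In contrast with \eqref{eq:PY}, the degree of interpolation plays no role.

\begin{remark}
The idea of the proof is that the rounded phases $w_j^\top X_i \bmod 1$ behave as LWE samples whose secret is the training input. So no efficient test can tell $\bC$ from an array of independent random codes. A network trained on random codes has no spikes anywhere, because no input produces features resembling those it memorized. Finding a spike in the real network would distinguish the two.
\end{remark}

\subsection{Phase transitions}

We turn to Q2 in Design I. For two large classes of interpolators, the lower bound in \eqref{eq:PY} survives with the radius reduced by a constant factor.

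\begin{theorem}[Feasible attacks]\label{thm:attack}
Suppose Assumption~\ref{ass:density} holds in Design I, and let $\hat f\in\mathcal I(\delta)$ have a release. Suppose that one of the following holds with probability at least $1-n^{-3}$ when $f^*=0$:
\begin{enumerate}
\item[(a)] $\hat f$ has Lipschitz constant $n^{O(1)}$;
\item[(b)] $\hat f$ is a ReLU network of bounded depth, whose rational weights are listed in $\sV$.
\end{enumerate}
Then for some $T=n^{O(1)}$,
\begin{equation}\label{eq:damage}
\sup_{f^*\in\HH}R_{r,T}(\hat f,f^*)\gtrsim\varepsilon_n^2+\Delta_n\big(r/(2d),\delta\big).
\end{equation}
\end{theorem}

Part (a) shows that superpolynomially steep spikes, as in \eqref{eq:scale}, are necessary in fixed dimension. Among interpolators, then, a moderate Lipschitz constant guarantees that the damage can be exploited. Part (b) allows exponentially large weights. Together with Theorem~\ref{thm:upper} it shows that architecture, which has no effect on \eqref{eq:PY}, decides whether the damage is feasible.

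Next we identify the exact assumption that is needed. A \emph{one-way function} is a polynomial-time map $F$ such that, for uniform $z\in\{0,1\}^n$, every efficient procedure finds a preimage of $F(z)$ with negligible probability. A \emph{polynomial-time $\delta$-interpolator} is a randomized polynomial-time algorithm with the following behavior. It reads the sample rounded down to $\ell$ digits, where $\log^2n\le\ell\le n^{O(1)}$. It releases a circuit $\sV$ that computes $\hat f(x)$ from $[x]$. With overwhelming probability, $\max_i|\hat f(X_i)-Y_i|\le\delta+1/n$.

\begin{theorem}[Characterization]\label{thm:owf}
Suppose Assumption~\ref{ass:density} holds in Design I, with $r_n$ rational and computable in time $n^{O(1)}$.
\begin{enumerate}
\item[(i)] If one-way functions exist, then some polynomial-time $0$-interpolator satisfies $\sup_{f^*\in\HH}R_{r,T}(\hat f,f^*)\lesssim\varepsilon_n^2$ for every $T=n^{O(1)}$.
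\item[(ii)] If they do not exist, let $U$ be uniform and $\sigma$ rational. Then every polynomial-time $\delta$-interpolator satisfies \eqref{eq:damage}, for some $T=n^{O(1)}$, along an infinite sequence of $n$.
\end{enumerate}
\end{theorem}

The estimator in (i) hashes its training inputs on purpose, in the spirit of \citet{Canetti1997}. Theorem~\ref{thm:upper} says that gradient descent on Fourier features has the same effect unprompted.

\subsection{A computational blessing of dimensionality}

\citet{Peng2026} observed that dimension helps interpolators by moving the training inputs out of the attacker's reach. Design II exhibits a different benefit, which operates while they remain within reach.

\begin{example}[Wide spikes that cannot be found]
In Design II let $p\ge2$, $nr^d\gg\log n$ and $\varsigma=r/4$. Every $X_i$ with $\|U_i-U\|_p\le r/2$ lies in $B_p(X,r)$. Hence every $\hat f\in\mathcal I(0)$ has
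\[
R_r(\hat f,0)\ge\underline\mu\,\Delta_n(r/2,0)\asymp\log(nr^d)\to\infty .
\]
Under subexponential LWE, condition \eqref{eq:scale} holds with $D$ and $\Lambda r$ both powers of $\log n$. The kernel bandwidth is then within a polylogarithmic factor of the attack radius. Yet with $m=n^2D\ell$, no efficient attack raises the risk of $\fgd$ above the order $\varepsilon_n^2$.
\end{example}

So polylogarithmically many faint, irrelevant features remove the need for the very narrow spikes of Design I.

\subsection{Implications for deep networks}\label{sec:deep}

We now allow any model on top of the Fourier layer. Besides the features, it receives a \emph{summary} $s(x)$, which is a function of $[x]$. In Design I the summary takes at most $n^{O(1)}$ values; it may be the raw input to $O(\log n)$ digits. In Design II it depends only on the first $d$ coordinates. We also add a design in which \eqref{eq:model} is not assumed. Write $\gp(z\mid\sI)\triangleq\E\max_{z_0}\PP(z=z_0\mid\sI)$ for the best probability of guessing $z$ from $\sI$.

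\begin{description}
\item[Design III.] $X\in\{0,1/\rho,\dots,1\}^D\subset\X=[0,1]^D$, with integers $\rho,D\le n^{O(1)}$. The law of $(X,Y)$ and the summary are arbitrary, subject to $\gp(X\mid s(X),Y)\le\exp(-k\log^2n)$. Condition \eqref{eq:scale} is replaced by $\Lambda\ge\rho\log n$.
\end{description}
For instance, $X$ may be a digital image and $s(X)$ a compressed representation that does not determine it.

Let $\sS$ consist of $(s(X_i),Y_i)_{i\le n}$ and an independent random seed, and let $\sV=(W,b,\bC)$. A \emph{training rule} maps $\sS$ and an array $\bC\in\Z_P^{n\times m}$ to a function $H$, called the head. The trained network and its average are
\[
\hat f(x)=H\big(s(x),\phi(c(x))\big),\qquad
\bar f(x)=P^{-m}\sum_{c\in\Z_P^m}H\big(s(x),\phi(c)\big).
\]
The rule is \emph{admissible} if there is $\Gamma=\Gamma(\sS)>0$ such that, for all arrays $\bC$:
\begin{enumerate}
\item $H$ is $\Gamma$-Lipschitz in its second argument on $\R^{2m}$;
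\item a circuit of polynomial size, depending only on $\sS$, maps $(\bC,[x],c)$ to $H(s(x),\phi(c))/\Gamma$ with error at most $m^{-1/2}$.
\end{enumerate}
For an efficiently computable summary, this includes ReLU heads of any depth whose layer norms have product at most $\Gamma$, trained in polynomial time with any loss and optimizer.

\begin{theorem}[Memorization through a Fourier layer is hidden]\label{thm:general}
Consider Design I or II under Assumption~\ref{ass:density}, or Design III. Suppose Assumption~\ref{ass:lwe} and the corresponding scale condition hold. Take an admissible training rule and put $\eta=\Gamma\sqrt{D\ell/m}$.
\begin{enumerate}
\item[(i)] For every attack of polynomial size and any radius, $|\hat f(X')-\bar f(X')|\le60\eta$ with overwhelming probability.
\item[(ii)] Let $\tilde f$ be the network trained with an independent uniform array $\tilde\bC$ in place of $\bC$. With overwhelming probability, $\tilde f$ is within $18\eta$ of its own average on all of $\X$. Every efficient test, chosen as a function of $\sS$, distinguishes $(W,b,\bC)$ from $(W,b,\tilde\bC)$ with negligible advantage.
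\end{enumerate}
\end{theorem}

Thus, against efficient attacks, a network is as robust as its average up to $60\eta$, however closely it fits the labels. In particular, a robust model can be trained further to zero error at almost no cost.

\begin{corollary}\label{cor:any}
In the setting of Theorem~\ref{thm:general}, let $m\ge nD\ell$. Let $g(s(x))$ be any estimator built from $\sS$ and computed by a circuit of polynomial size, and let $e\in\R^n$ be its residuals. Fit $v^\top\phi(c(x))$ to $e$ by gradient descent from zero, and add it to $g$. With overwhelming probability the result $\hat f$ interpolates exactly, and any given attack of polynomial size achieves
\[
|\hat f(X')-g(s(X'))|\le60\big(\sqrt2\|e\|+1\big)\sqrt{D\ell/m}.
\]
\end{corollary}

The damage also cannot be detected by inspecting the weights.

\begin{corollary}\label{cor:audit}
In the setting of Theorem~\ref{thm:upper} there is a random network $\tilde f$ of the form \eqref{eq:net} with $\sup_{f^*\in\HH}R_r(\tilde f,f^*)\lesssim\varepsilon_n^2+nD\ell/m$, whose release no efficient test distinguishes from that of $\fgd$ with more than negligible advantage.
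\end{corollary}

When $r\to0$, $nr^d\gg\log n$ and $m=n^2D\ell$, the unrestricted risk of one network vanishes and that of the other diverges. \citet{Goldwasser2022} obtained this kind of obstacle to certifying robustness for maliciously trained models. Here it arises from ordinary training on noisy labels.

\section{Discussion}\label{sec:disc}

Interpolation forces adversarial examples to exist, but it does not force them to be findable. Against efficient attackers the minimax price of interpolation is at most a constant factor, and a standard random feature method achieves it. When attacks on an interpolating network succeed in practice, interpolation alone therefore does not explain their success.

The guarantee has limits. It is asymptotic, and the low-frequency part of our network is tuned with knowledge of $r$ and $\beta$. The exact training inputs must stay private, since an attacker who knows them can simply move to one. Their labels and leading digits may be public. Our proof also uses that the Fourier layer is frozen and that its phases are rounded.

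Three questions remain. The first is whether the result survives training of the frequencies. The second is the exact location of the transition in fixed dimension, which lies between polynomial and, under subexponential LWE, quasi-polynomial steepness. The third is whether ReLU networks trained to interpolation can enjoy similar protection when the depth or the dimension grows, where Theorem~\ref{thm:attack} does not apply.

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A.\arabic{section}}

Throughout, $n$ is sufficiently large. Assumption~\ref{ass:lwe} bounds the largest advantage over all circuits of a given polynomial size by a single negligible sequence. The bound therefore survives any random choice of circuit that is independent of the LWE instance. For the same reason, the negligible terms below are uniform over $f^*$ and over attacks of a given size.

\section{Proof of Theorem~\ref{thm:lower}}

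An attack that always passes yields the standard risk, whose minimax order is $n^{-2\beta/(2\beta+d)}$ \citep{Stone1982}. This also holds in Design II: the $V_i$ act as external randomization, and averaging $\hat f(U,V)$ over $V$ does not increase the risk.

It remains to treat $r^{2(1\wedge\beta)}\ge n^{-2\beta/(2\beta+d)}$, in which case $r\ge1/n$. Let $t$ be a power of two in $(r/(4d),r/(2d)]$. The attack rounds $U$ down to the grid of mesh $t$. In Design II it also rounds $V$ down to a dyadic grid with mesh in $(r/(4D),r/(2D)]$. The perturbation has $\ell_1$-norm at most $r$, and the circuit only prints a fixed point.

Take $f^*(u)=\epsilon u_1$ if $\beta\ge1$, and $f^*(u)=\epsilon t^\beta\sin(2\pi u_1/t)$ if $\beta<1$. For a small constant $\epsilon>0$ it lies in $\HH$. Given the grid cell of $U$, the prediction $\hat f(X')$ is independent of $U$. The risk is thus at least the mean conditional variance of $f^*(U)$ given its cell. By Assumption~\ref{ass:density} this is $\gtrsim t^{2(1\wedge\beta)}$. \qed

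\section{Pseudorandomness of the training codes}

This section works under the hypotheses of Theorem~\ref{thm:general}. In Designs I and II put $K=\lceil k\log^2n\rceil$ and $\rho=1$. In Design III put $K=D$. Fix primes $q>\rho$ with $n^2\le q\le n^{O(1)}$, and identify $\Z_q$ with $\{0,\dots,q-1\}$.

\subsection{A secret vector inside each input}

\begin{lemma}\label{lem:secret}
On a suitable probability space, $X=X^0+Ez$, where $z\in\{0,\dots,\rho\}^K$ and the entries of $X^0\in\R^D$ and $E\in\R^{D\times K}$ are bounded by $2$, so that the following hold.
\begin{enumerate}
\item[(i)] With $\sI=(X^0,E,s(X),Y)$, we have $\gp(z\mid\sI)\le q^{-2k}$.
\item[(ii)] For each value of $E$, an efficient procedure \emph{lifts} $a\in\Z_q^K$ to a vector $w$. If $a$ is uniform, the law of $w$ is within negligible total variation distance of that of $w_1$. Moreover, with overwhelming probability, each coordinate of $E^\top w-a/q$ is within $2/q$ of an integer.
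\end{enumerate}
\end{lemma}

\begin{proof}
In each design we first construct a real vector $w^0$ that is nearly $N(0,\Lambda^2I_D)$ and satisfies
\begin{equation}\label{eq:lift}
(E^\top w^0)_l\bmod1\in[a_l/q,(a_l+1)/q),\qquad l\le K.
\end{equation}
Let $g\sim N(0,\Lambda^2I_D)$ be independent of everything else.

\emph{Design I.} Let $z_l$ be the parity of the $l$th base-$q$ digit of the first coordinate of $X$. Let $E$ have first row $(q^{-1},\dots,q^{-K})$ and all other rows zero, and put $X^0=X-Ez$.

The joint density of $(X,Y)$ is at most $\bar\mu\sup_{|t|\le L}\varphi_\sigma(y-t)$, where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density. This bound is integrable. Hence, for a constant $C_0$,
\begin{equation}\label{eq:dominate}
\PP_{XY}\le C_0\,\mathbb Q,\qquad\text{where under $\mathbb Q$, $X$ is uniform and independent of $Y$.}
\end{equation}
Under $\mathbb Q$ the digits are independent. Given $X^0$, each parity can be guessed with average probability $(q+1)/(2q)\le2/3$. Revealing $s(X)$ multiplies the guessing probability by at most the number of its values. Therefore $\gp(z\mid\sI)\le C_0n^{O(1)}(2/3)^K\le q^{-2k}$.

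Obtain $w^0$ from $g$ by replacing its first coordinate with
\[
q^K\lfloor g_1/q^K\rfloor+\sum_{l=1}^Ka_lq^{l-1}+t,\qquad t\sim\mathrm{Unif}[0,1).
\]
Then \eqref{eq:lift} holds. For uniform $a$, the density of this coordinate is the histogram of $N(0,\Lambda^2)$ with bins of length $q^K$. Its distance from $N(0,\Lambda^2)$ is at most $q^K/\Lambda$. This is negligible by \eqref{eq:scale}, since $K\log q=O(k\log^3n)$.

\emph{Designs II and III.} Here $E=\kappa O$ with $O^\top O=I_K$ and $\kappa\Lambda\ge\log n$. In Design III take $X^0=0$, $z=\rho X$, $O=I$ and $\kappa=1/\rho$; then (i) holds by hypothesis. In Design II let $z$ be uniform on $\{0,1\}^K$, and let $O$ be an independent uniform orthonormal $K$-frame in the last $D-d$ coordinates. Then $(0,V)=\varsigma O(2z-\mathbf 1)/\sqrt K$ has the required law. Take $\kappa=2\varsigma/\sqrt K$ and $X^0=(U,0)-\kappa O\mathbf 1/2$. Now $z$ is independent of $\sI$, so $\gp(z\mid\sI)=2^{-K}\le q^{-2k}$.

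Let $\gamma\sim N(0,\kappa^2\Lambda^2)$. For each $l\le K$ and $t\in\Z_q$, independently draw $\gamma_{l,t}$ from the law of $\gamma$ given $\lfloor q\gamma\rfloor\equiv t\pmod q$. Put
\[
w^0=(I-OO^\top)g+\kappa^{-1}O\,(\gamma_{1,a_1},\dots,\gamma_{K,a_K})^\top .
\]
Then \eqref{eq:lift} holds. By Poisson summation, the density of $\gamma\bmod1$ differs from $1$ by at most $2\sum_{j\ge1}\exp(-2\pi^2j^2\kappa^2\Lambda^2)$, which is negligible. So for uniform $a$, the law of $w^0$ is within negligible distance of $N(0,\Lambda^2I_D)$.

\emph{Finite precision.} In every design, $w^0$ is a sum of $K+1$ vectors selected by $a$ from a table of $Kq+1$ vectors drawn in advance. With overwhelming probability its entries are bounded by $n^{O(1)}\Lambda$. Build the table into the circuit to $2\ell$ digits, add the selected vectors, then clip and round as in Step~1. Call the result $w$.

We have $w=[w^0]$ unless clipping occurs or a coordinate of $w^0$ is within $(K+1)2^{-2\ell}$ of $2^{-\ell}\Z$. Both events are negligible, because $w^0$ is nearly Gaussian and $\Lambda\ge1$. Finally, $\|E^\top([w^0]-w^0)\|_\infty\le2D2^{-\ell}\le1/q$.
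\end{proof}

\subsection{LWE with a weak secret}

The next lemma is the argument of \citet{Goldwasser2010}, in the form that we need.

\begin{lemma}\label{lem:weak}
Let $(z,\sI)$ be as in Lemma~\ref{lem:secret}. Let $\tau(A,y)$ be the acceptance probability of an efficient test, chosen as a function of $\sI$, on input $A\in\Z_q^{m\times K}$ and $y\in\Z_q^m$. Suppose that $|\tau(A,y)-\tau(A,y+e)|\le\epsilon$ for all $A$, $y$ and integer vectors $e$ with $\|e\|_\infty\le n(K\rho+1)$. Then, for independent uniform $A$ and $y^*$,
\[
|\E\tau(A,Az)-\E\tau(A,y^*)|\le\epsilon+q^{-k/2}+\text{\rm a negligible term}.
\]
\end{lemma}

\begin{proof}
Let $B\in\Z_q^{m\times k}$, $\Pi\in\Z_q^{k\times K}$ and $\zeta\in\Z_q^k$ be uniform, and let $\Xi\sim\chi^{m\times K}$ and $e\sim\chi^m$, all independent. Put $A'=B\Pi+\Xi$. We change the input of $\tau$ in five steps:
\[
(A,Az)\to(A',A'z)\to(A',B\Pi z+e)\to(A',B\zeta+e)\to(A',y^*)\to(A,y^*).
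\]
Each row of $A'$ is an LWE sample with public matrix $\Pi^\top$, whose secret is the corresponding row of $B$. Fix $(z,\sI)$ and replace one row at a time. Assumption~\ref{ass:lwe} shows that the first and fifth steps have negligible effect.

The second step changes $y$ by $e-\Xi z$, so it costs at most $\epsilon$.

Since $q$ is prime and $q>\rho$, two distinct values of $z$ have the same image under $\Pi$ with probability $q^{-k}$. The leftover hash lemma \citep[Lemma~2.4]{Dodis2008} then bounds the total variation distance between $(\Pi,\Pi z,\sI)$ and $(\Pi,\zeta,\sI)$ by $\frac12\{q^k\gp(z\mid\sI)\}^{1/2}\le q^{-k/2}$. This controls the third step.

The fourth step is Assumption~\ref{ass:lwe} with $(\Pi,\Xi,\sI)$ fixed.
\end{proof}

\subsection{Replacing the codes}

\begin{lemma}\label{lem:codes}
Let $\tilde\bC$ be uniform on $\Z_P^{n\times m}$ and independent of everything else. Every efficient test, chosen as a function of $\sS$, distinguishes $(W,b,\bC)$ from $(W,b,\tilde\bC)$ with negligible advantage.
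\end{lemma}

\begin{proof}
Replace the $n$ codes one at a time. At step $i$, condition on the seed, on the other observations and on the uniform codes already inserted. The codes of the later inputs are computable from $(W,b)$, with their rounded inputs built into the circuit. It therefore suffices to treat a test $\mathcal T(W,b,c)$ for a single observation $(X,Y)$, chosen as a function of $(s(X),Y)$, and to multiply the bound by $n$.

We use the following fact. If $t-t'$ is within $\omega$ of an integer and $b_j$ is independent of $(t,t')$, then
\begin{equation}\label{eq:round}
\PP\big\{\lfloor P(t+b_j)\rfloor\not\equiv\lfloor P(t'+b_j)\rfloor\pmod P\big\}\le P(\omega+2^{-\ell}).
\end{equation}
Indeed, each of the $P$ boundary points on the circle falls between $t+b_j$ and $t'+b_j$ for at most $\omega2^\ell+1$ values of $b_j$.

Define a test on $(A,y)$ as follows. Lift the rows of $A$ independently to $w_1,\dots,w_m$, draw $b$, set
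\[
c_j=\big\lfloor P(w_j^\top[X^0]+y_j/q+b_j)\big\rfloor\bmod P,
\]
and run $\mathcal T(W,b,c)$. This test is efficient and depends only on $\sI$. By \eqref{eq:round}, it satisfies the hypothesis of Lemma~\ref{lem:weak} with $\epsilon=mP\{n(K\rho+1)/q+2^{-\ell}\}$.

Let $A$ be uniform. Given $(z,\sI)$, the pair $(W,b)$ then has the law of Step~1, up to negligible distance.

Suppose that $y=Az$. By Lemma~\ref{lem:secret}(ii), with overwhelming probability each $w_j^\top Ez-y_j/q$ is within $2K\rho/q$ of an integer. Also
\[
\big|w_j^\top([X]-[X^0]-Ez)\big|\le D(n\Lambda+1)2^{-\ell},
\]
which is negligible. By \eqref{eq:round}, $c=c(X)$ except with probability $2mPK\rho/q$ plus a negligible term.

Suppose instead that $y=y^*$. Given everything else, each $c_j$ takes each value with probability within $1/q$ of $1/P$, independently over $j$. So $c$ is within distance $mP/q$ of uniform.

By Lemma~\ref{lem:weak}, the total advantage is at most $n^{C_1}q^{-1/2}$ plus a negligible term, where $C_1$ does not depend on $q$. The advantage itself does not involve $q$, and $q$ may exceed any fixed power of $n$. Hence the advantage is negligible.
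\end{proof}

\section{Proof of Theorem~\ref{thm:general}}

Let $H_0$ be a fixed $\Gamma$-Lipschitz function on $\R^{2m}$, and let $c$ be uniform on $\Z_P^m$. We claim that
\begin{equation}\label{eq:conc}
\PP\big\{|H_0(\phi(c))-\E H_0(\phi(c))|>18\eta\big\}\le2e^{-2D\ell}.
\end{equation}
Write $c_j=\lfloor P\Phi(g_j)\rfloor$, where $g\sim N(0,I_m)$ and $\Phi$ is the standard normal distribution function. The map
\[
\phi^\circ(g)=m^{-1/2}\big(\cos2\pi\Phi(g_j),\ \sin2\pi\Phi(g_j)\big)_{j\le m}
\]
is $\sqrt{2\pi/m}$-Lipschitz, and $\|\phi^\circ(g)-\phi(c)\|\le2\pi/P\le2\pi/\sqrt m$. By Gaussian concentration, the deviation in \eqref{eq:conc} is at most $\Gamma(4\pi+t\sqrt{2\pi})/\sqrt m$ with probability at least $1-2e^{-t^2/2}$. Taking $t=2\sqrt{D\ell}$ proves the claim.

\emph{Part (ii).} A head trained on $(\sS,\tilde\bC)$ is independent of $(W,b)$. Since $P$ divides $2^\ell$, the biases make $c(x)$ exactly uniform for each fixed $x$. The network depends on $x$ only through $[x]$, which takes at most $(2^{\ell+1}+1)^D\le e^{D\ell}$ values. A union bound in \eqref{eq:conc} gives the first assertion, with failure probability at most $2e^{-D\ell}$. The second assertion is Lemma~\ref{lem:codes}.

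\emph{Part (i).} The point $[X']$ is either $[X]$ or the rounded output of the attack's circuit. Each of these is computed from $\sV$ by an efficient procedure chosen from $(X,\sS)$; we replace a pass by $[X]$. It suffices to prove the bound for any point $x$ computed in this way.

Consider the following test. Compute $x$ and $c(x)$, and draw a fresh uniform code $c'$. Using the array in the release, compute
\[
\Gamma^{-1}\big|H(s(x),\phi(c(x)))-H(s(x),\phi(c'))\big|
\]
with error at most $2m^{-1/2}\le2\eta/\Gamma$. Accept if the result exceeds a fixed rational threshold in $[38\sqrt{D\ell/m},39\sqrt{D\ell/m}]$. The test is efficient by admissibility. The new input $X$ is just part of its randomness.

On input $(W,b,\tilde\bC)$, both values of $H$ are within $18\eta$ of their common average with overwhelming probability. This follows from (ii) for the first value and from \eqref{eq:conc} for the second. So the test accepts with negligible probability.

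By Lemma~\ref{lem:codes}, the same holds on input $(W,b,\bC)$. Thus $|\hat f(x)-H(s(x),\phi(c'))|\le41\eta$ with overwhelming probability. Since $c'$ is independent of $(H,x)$, \eqref{eq:conc} also gives $|H(s(x),\phi(c'))-\bar f(x)|\le18\eta$. Adding the two bounds proves (i). \qed

\section{Proof of Theorem~\ref{thm:upper} and the corollaries}

\subsection{The low-frequency part}

Let $\Psi$ be the matrix with rows $\psi(\bar U_i)^\top$. Since $\alpha>d/2$, we have $\sup_u\|\psi(u)\|\lesssim1$.

\begin{lemma}\label{lem:ridge}
Let $G$ be a random symmetric matrix such that $(G,U_1,\dots,U_n)$ is independent of the errors and of the new input. Let $\Omega=\{\frac12I\preceq G\preceq\frac32I\}$. On $\Omega$, let $\hat g=\hat\theta^\top\psi$, where $\hat\theta$ minimizes
\begin{equation}\label{eq:ridge}
(\bY-\Psi\theta)^\top G^{-1}(\bY-\Psi\theta)+\lambda\|\theta\|^2 .
\end{equation}
Under Assumption~\ref{ass:density}, uniformly over $f^*\in\HH$,
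\[
\E\Big[1_\Omega\sup_{u\in[0,1]^d\cap B_\infty(U,r)}\{\hat g(\bar u)-f^*(U)\}^2\Big]\lesssim\varepsilon_n^2 .
\]
\end{lemma}

\begin{proof}
\emph{Approximation.} Extend $f^*$ to a function of period $2$ with H\"older norm $O(L)$, using Whitney extension \citep[Chapter~VI]{Stein1970} and a smooth cutoff. Jackson's theorem \citep[Section~5.3]{Timan1963} gives $t_j\in\mathcal P_{2^j}$ with $\|t_j-f^*\|_\infty\lesssim2^{-j\beta}$. By Parseval's identity, $\|t_j-t_{j-1}\|_\alpha\lesssim2^{j(\alpha-\beta)}$. Hence $g^*=t_{\log_2J}=\theta^{*\top}\psi$ satisfies
\[
\|g^*-f^*\|_\infty\lesssim h^\beta,\qquad\lambda\|\theta^*\|^2\lesssim nJ^{-2\beta}\lesssim nh^{2\beta}.
\]
Write $\bY=\Psi\theta^*+e+\boldsymbol\xi$. The choice of $\ell_0$ gives $|e_i|\lesssim h^\beta+1/n\lesssim h^\beta$.

\emph{Estimation.} Put $M=\Psi^\top G^{-1}\Psi+\lambda I$ and $\|\theta\|_M^2=\theta^\top M\theta$. Then
\[
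\hat\theta-\theta^*=M^{-1}\{\Psi^\top G^{-1}(e+\boldsymbol\xi)-\lambda\theta^*\}.
\]
On $\Omega$, the matrix $G^{-1}\Psi M^{-1}\Psi^\top G^{-1}$ is at most $G^{-1}\preceq2I$ and has rank at most $(2J+1)^d$. Also $M\succeq\lambda I$. Since $h^{-d}\le nh^{2\beta}$,
\begin{equation}\label{eq:Mnorm}
\E\big[1_\Omega\|\hat\theta-\theta^*\|_M^2\big]\le3\big\{2\E\|e\|^2+2\sigma^2(2J+1)^d+\lambda\|\theta^*\|^2\big\}\lesssim nh^{2\beta}.
\end{equation}

\emph{Local suprema.} Partition $[0,1]^d$ into cubes $Q$ of side $1/J$. For polynomials $\pi$ of degree less than $\alpha$, equivalence of norms gives $\sup_Q\|\nabla\pi\|\lesssim J\sup_Q|\pi|$. So there is a constant power of two $J_0$ such that $|\pi|\ge\frac12\sup_Q|\pi|$ throughout one of the $J_0^d$ equal subcubes of $Q$.

Let $\Omega'$ be the event that each subcube of each $Q$ contains between half and twice its expected number of the $U_i$. These expectations have order $nJ^{-d}\ge n^{2\beta/(2\beta+d)}$, so $\Omega'$ has overwhelming probability by Chernoff's bound. Since $2^{\ell_0}\ge JJ_0$, the points $\bar U_i$ and $U_i$ lie in the same half-open subcube.

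Let $g=\hat g-g^*$. Because $\alpha>d/2$, the Bramble--Hilbert estimate \citep[Proposition~4.3.2]{Brenner2008} gives a polynomial $\pi_Q$ of degree less than $\alpha$ with
\[
\omega_Q^2\triangleq\sup_Q|g-\pi_Q|^2\lesssim J^{d-2\alpha}\int_Q\|\nabla^\alpha g\|^2 .
\]
On $\Omega'$ it follows that
\[
\sup_Qg^2\lesssim\frac{J^d}n\sum_{i:U_i\in Q}\pi_Q(\bar U_i)^2+\omega_Q^2\lesssim\frac{J^d}n\sum_{i:U_i\in Q}g(\bar U_i)^2+\omega_Q^2 .
\]
Summing over $Q$, on $\Omega\cap\Omega'$ we obtain
\begin{equation}\label{eq:cells}
J^{-d}\sum_Q\sup_Qg^2\lesssim\frac1n\sum_{i=1}^ng(\bar U_i)^2+J^{-2\alpha}\|g\|_\alpha^2\lesssim\frac1n\|\hat\theta-\theta^*\|_M^2 .
\end{equation}

If $\|u-U\|_\infty\le r$, then $\|\bar u-U\|_\infty\le2/J$. So $\bar u$ lies in one of at most $7^d$ cubes around that of $U$. By Assumption~\ref{ass:density}, the mean over $U$ of $\sup_ug(\bar u)^2$ is at most a constant times the left side of \eqref{eq:cells}. Moreover,
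\[
|\hat g(\bar u)-f^*(U)|\lesssim|g(\bar u)|+h^\beta+r^{1\wedge\beta}.
\]
With \eqref{eq:Mnorm}, the contribution of $\Omega\cap\Omega'$ is $\lesssim h^{2\beta}+r^{2(1\wedge\beta)}\lesssim\varepsilon_n^2$.

Finally, comparison with $\theta=0$ in \eqref{eq:ridge} gives $\lambda\|\hat\theta\|^2\le2\|\bY\|^2$, so $\|\hat g\|_\infty\le n^{O(1)}\|\bY\|$. By the Cauchy--Schwarz inequality, the contribution of $\Omega\setminus\Omega'$ is negligible.
\end{proof}

\subsection{Completing the proofs}

\emph{The matrix $G$ passes.} With uniform codes, $G$ is a sum of $m$ independent positive semidefinite matrices of trace $n/m$, and $\E G=I$. The matrix Chernoff bound \citep[Theorem~1.1]{Tropp2012} gives
\[
\PP(\|G-I\|>0.3)\le2n\exp(-0.03\,m/n).
\]
This is negligible, since $m\ge n\log^2n$. Whether $G$ passes is an efficient test of the array. By Lemma~\ref{lem:codes}, the true $G$ also passes with overwhelming probability, and then $\frac12I\preceq G\preceq\frac32I$. Under \eqref{eq:model}, the event $\|\bY\|>n$ is negligible as well.

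\emph{Proof of Theorem~\ref{thm:upper}.} On a regular sample, the Gram matrix $\Psi\Psi^\top+\lambda G$ has eigenvalues between $\lambda/2\ge n^{-O(1)}$ and $O(n)$. Gradient descent from zero therefore converges to the interpolating pair $(\hat\theta,\hat v)$ of least Euclidean norm. On an irregular sample $\fgd$ interpolates by definition. Thus $\fgd\in\mathcal I(0)$.

For fixed $\theta$, the least value of $\lambda\|v\|^2$ subject to interpolation is $(\bY-\Psi\theta)^\top G^{-1}(\bY-\Psi\theta)$. Hence $\hat\theta$ minimizes \eqref{eq:ridge}, and
\begin{equation}\label{eq:norm}
\lambda(\|\hat\theta\|^2+\|\hat v\|^2)\le\bY^\top G^{-1}\bY\le2\|\bY\|^2 .
\end{equation}
Take $s(x)=\bar u$. Let $H(\bar u,\phi)=\hat\theta^\top\psi(\bar u)+\sqrt\lambda\,\hat v^\top\phi$ on regular samples, and $H=0$ otherwise. By \eqref{eq:norm}, $H$ is Lipschitz in $\phi$ with constant $\Gamma=\sqrt2\|\bY\|+1$. Evaluating it requires only trigonometric functions and one linear system with polynomial condition number. So this rule is admissible. A uniform code has $\E\phi(c)=0$, and therefore $\bar f(x)=\hat g(\bar u)$ on regular samples.

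By Theorem~\ref{thm:general}(i), with overwhelming probability the sample is regular and
\[
|\fgd(X')-f^*(U)|\le\sup_{u\in[0,1]^d\cap B_\infty(U,r)}|\hat g(\bar u)-f^*(U)|+60\,\Gamma\sqrt{D\ell/m}.
\]
The matrix $G$ is a function of the inputs and $(W,b)$, so Lemma~\ref{lem:ridge} applies to the first term. For the second term, $\E\Gamma^2\lesssim n$. On every sample $\|\fgd\|_\infty\le n^{O(1)}\|\bY\|$, so the exceptional event contributes a negligible amount to the risk. \qed

\emph{Proof of Corollary~\ref{cor:any}.} Let $H(s,\phi)=g(s)+v^\top\phi$, where $v$ is the least-norm fit to $e$ if $G$ passes, and $v=0$ otherwise. When $G$ passes, $\|v\|^2=e^\top G^{-1}e\le2\|e\|^2$. The rule is admissible with $\Gamma=\sqrt2\|e\|+1$, and $\bar f=g\circ s$. Since $G$ passes with overwhelming probability, Theorem~\ref{thm:general}(i) gives the result. \qed

\emph{Proof of Corollary~\ref{cor:audit}.} Apply the training rule from the proof of Theorem~\ref{thm:upper} to $\tilde\bC$. The same argument bounds $R_r(\tilde f,f^*)$, with the uniform bound of Theorem~\ref{thm:general}(ii) in place of (i). Indistinguishability is Lemma~\ref{lem:codes}. \qed

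\section{Proof of Theorem~\ref{thm:attack}}\label{app:attack}

By Theorem~\ref{thm:lower} and $1/n=o(\varepsilon_n^2)$, it suffices to show for $f^*=0$ that
\begin{equation}\label{eq:goal}
R_{r,T}(\hat f,0)\ge\tfrac12\underline\mu\,\Delta_n\big(r/(2d),\delta\big)-O(1/n).
\end{equation}
Since $\Delta_n(r,\delta)\lesssim nr^d$, we may assume $r\ge n^{-3}$. Put
\[
Z=\max_{i:\|X_i-X\|_p\le r/(2d)}(|\xi_i|-\delta)_+ .
\]
Then $\E Z^2\ge\underline\mu\,\Delta_n(r/(2d),\delta)$ and $\E Z^4\lesssim\log^2n$. Note that $(Z-\epsilon)_+^2\ge Z^2/2-\epsilon^2$. By the Cauchy--Schwarz inequality, \eqref{eq:goal} follows if an attack achieves
\begin{equation}\label{eq:success}
|\hat f(X')|\ge Z-3/n\quad\text{with probability }1-O(n^{-3}).
\end{equation}
Given $X$, choose a box $Q$, whose corners have $O(\log n)$ binary digits, with
\[
\X\cap B_\infty(X,r/(2d))\subseteq Q\subseteq\X\cap B_\infty(X,r/d)\subseteq B_p(X,r).
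\]
Interpolation gives $\sup_Q|\hat f|\ge Z$. It remains to maximize $|\hat f|$ over $Q$ within $3/n$.

In case (a), take a dyadic grid in $Q$ on whose cells $\hat f$ varies by at most $1/n$. It has polynomial size because $d$ is fixed. Evaluate $\hat f$ within $1/n$ on the grid and output the best point.

In case (b), let each layer have at most $M=n^{O(1)}$ neurons. On a polyhedron where the earlier layers are affine, the next layer has at most $(M+1)^d$ activation patterns. Adding one neuron at a time and testing feasibility by linear programming, we list all linear pieces of $\hat f$ in $Q$. Because the depth is bounded, their number and bit size are polynomial. Maximize $\pm\hat f$ on the closure of each piece by linear programming. The Lipschitz constant of $\hat f$ is at most $2^{n^{O(1)}}$, so rounding the best point to polynomially many digits loses at most $1/n$. \qed

\section{Proof of Theorem~\ref{thm:owf}}

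\emph{Part (i).} Let $F$ be one-way and $\ell=2n$. Let $z(x)$ consist of the binary digits $n+1,\dots,2n$ of the first coordinate of $x$. Compute $\hat g$ as in Lemma~\ref{lem:ridge}, with $G=I$ and the rounded labels. Rounding changes each $e_i$ in that proof by at most $2^{-2n}$, so the lemma still holds.

Release a circuit that stores the pairs $(F(z(X_i)),[Y_i])$. On input $x$ it returns $[Y_i]$ for the first $i$ with $F(z(x))=F(z(X_i))$. If there is no such $i$, it returns $\hat g(\bar x)$ within $1/n$. On the negligible event that some rounded label exceeds $n$ in absolute value, release the zero function.

Fix $i$, and suppose first that $(X_i,Y_i)$ has the law $\mathbb Q$ of \eqref{eq:dominate}. Then $z(X_i)$ is uniform and independent of $\bar X_i$, of $Y_i$, of the other observations and of $X$. Given all these, the release is efficiently computable from $F(z(X_i))$. By one-wayness, the event $F(z(x))=F(z(X_i))$ is negligible when $x$ is the attack's output, or $X$, or $X_{i'}$ with $i'\ne i$. Under the true law its probability is at most $C_0$ times larger.

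By a union bound, with overwhelming probability $\hat f(X_i)=[Y_i]$ for all $i$, and $|\hat f(X')-\hat g(\bar X')|\le1/n$. The estimator is always bounded by $n^{O(1)}$. Lemma~\ref{lem:ridge} now gives the result.

\emph{Part (ii).} We use the theorem of \citet{Impagliazzo1989}, whose black-box proof applies to circuit adversaries. Suppose one-way functions do not exist, and let $F_n$ be a polynomial-time map on uniform strings $\omega$ of polynomial length. Then there is an efficient procedure $\mathrm{Inv}$ such that, for infinitely many $n$, the laws of
\[
(\omega,F_n(\omega))\quad\text{and}\quad(\mathrm{Inv}(F_n(\omega)),F_n(\omega))
\]
are within total variation distance $n^{-3}$.

Take $f^*=0$. The rounded sample can be generated in polynomial time from uniform bits, up to negligible distance. Let $F_n(\omega)$ generate it, run the learner, and return $\sV$.

Let $Q$ and $Z$ be as in Section~\ref{app:attack}. The attack computes $\mathrm{Inv}(\sV)$ and generates a rounded sample from those bits. Among the inputs of this sample that lie in $Q$, it outputs one with the largest absolute label. It passes if there is none.

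If this rule were applied to the true rounded sample, it would achieve $|\hat f(X')|\ge Z-2/n$ with overwhelming probability. Indeed, $X_i\in Q$ implies $[X_i]\in Q$, and $\hat f([X_i])=\hat f(X_i)$. The loss is a function of $X$, $\sV$ and the sample to which the rule is applied. For the infinitely many $n$ above, we can couple the two experiments so that these agree with probability $1-O(n^{-3})$. This gives \eqref{eq:success}, with $Z$ taken from the experiment that uses the true sample. Hence \eqref{eq:goal} holds for those $n$. \qed

\end{document}
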